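\documentclass[a4paper,12pt]{scrartcl}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\repr}{\mathit{repr}}

\title{A Counting Proof of the Long-Run\\ Proportionality of Frege's Voting Method\\ for Electorates of Constant Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Around 1918, Gottlob Frege devised a voting method in which candidates save up votes from one election to the next and each winner pays the average score, rounded down. Harrenstein, Lackner, and Lackner proved that this method is proportional in the long run if the number of voters is constant and the candidates' average vote counts converge. Their proof shows that the cost of winning eventually stabilizes and then follows the scores from that moment on. We replace both steps by a count of a few lines, based on the fact that a win never costs more than the number of voters. The count also proves more. With $m$ candidates and a constant number of voters, each candidate's number of wins is at all times within $m-1$ of the proportional share, and this constant is optimal.
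\end{abstract}

\section{Introduction}

In what was almost certainly the year 1918, the logician Gottlob Frege drafted an election law. The typescript came to light in Jena eighty years later and was printed soon afterwards \citep{frege}. In it Frege asserts, without proof, that political groups of constant strength will hold a constituency's seat for periods roughly proportional to their strengths. \citet{hll} turned this assertion into a theorem, which is the main result of their study of the proposal. The present paper gives a simpler proof of that theorem.

\subsection{Frege's idea: saving and spending votes}

In Frege's system a constituency elects one representative at regular intervals, and every candidate keeps an account of votes. The ballots of each election are credited to these accounts. The candidate with the fullest account takes the seat and is charged the average of all accounts, rounded down. Everything else stays where it is until the next election.

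If every win had the same price and the accounts stayed bounded, proportionality would be immediate. But the price depends on the accounts, which start empty, so early wins are cheaper than later ones. This is the obstacle that a proof has to overcome.

\subsection{Contributions of this paper}

\citet{hll} overcome the obstacle by waiting until the price has settled.\footnote{Their results are numbered here as in the arXiv version.} Let there be $m$ candidates and, in every round, $n$ voters. They compare the total score with the solution of an auxiliary linear recursion, pass to the limit, and use integrality to show that the total reaches $mn$ at some time~$t_0$ and stays there (their Lemma~1). A further induction expresses the scores after~$t_0$ in terms of constants that record each candidate's earlier history (their Lemma~A.1). Finally, they bound these constants in terms of~$t_0$.

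Our observation is that the exact price is never needed. If no win costs \emph{more} than~$n$ and few votes remain unspent, then no set of candidates can have won much less than its share. The number of wins to be distributed is fixed, so no set can have won much more than its share either. The two upper bounds required, on the price and on the unspent votes, come from a single one-line induction. The auxiliary recursion, the time~$t_0$, and the history constants all disappear.

After fixing notation in Section~\ref{sec:model}, we state the outcome in Section~\ref{sec:original}. For a constant number of voters, wins and proportional shares never differ by more than $m-1$, and the limit theorem follows on dividing by the number of rounds (Theorem~\ref{thm:main}). The constant is optimal for every~$m$ (Proposition~\ref{prop:sharp}). To our knowledge, this bound for Frege's original method is new. Section~\ref{sec:modified} adds a short derivation of the known guarantees for the modified Frege method. The proofs are collected in the appendix and use no outside results.

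\subsection{Related work}

The closest work is that of \citet{hll}, and theirs is the only earlier proof for Frege's original method that we know. Some of our ingredients occur in it. They note that scores are non-negative, and the bound $mn$ on the total score is a consequence of their stabilization lemma. They also pass from one candidate to the other when treating the modified method for $m=2$. What we add is that the upper bound can be proved directly and that, applied to complementary sets, it suffices.

More is known about the modified method, in which the price is constant by definition. It is the greedy algorithm for the chairman assignment problem \citep{tijdeman}, whose optimal error bounds were determined by \citet{coppersmith}; see also \citet{adler}. \citet{cjo} study its discrepancy and dynamics in depth. They leave the original method aside and relate it to the modified one through the stabilization lemma (their Remark~2.1).

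Deducing fairness from a bound on unspent credit is a familiar technique, and we borrow it. It underlies the analysis of deficit round robin scheduling \citep{drr} and the proportionality of priceable committees \citep{ps}.

\section{Formal Description of Frege's Voting Method}\label{sec:model}

We work in the model of \citet{hll}. There is a set~$C$ of $m\ge2$ candidates, and elections are held in rounds $t=1,2,\dots$. In round~$t$, candidate~$j$ receives a non-negative integer number $\pi_j^t$ of votes. Except in Section~\ref{sec:modified}, the number of voters is a constant $n\ge1$, so that $\sum_{j\in C}\pi_j^t=n$ for all~$t$. The electorate is called \emph{fixed} if, in addition, $\pi_j^t=\pi_j$ for all $j$ and~$t$.

It is convenient to name what a candidate holds between two elections. We call this the \emph{balance}~$b_j^t$, and start from $b_j^0=0$. In round~$t$, the \emph{aggregate scores} and the \emph{cost of winning} are
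\[
\sigma_j^t=b_j^{t-1}+\pi_j^t
\qquad\text{and}\qquad
c_t=\Bigl\lfloor\frac1m\sum_{k\in C}\sigma_k^t\Bigr\rfloor .
\]
The representative $\repr(t)$ is a candidate of maximal aggregate score, with ties broken in any way. The new balances are
\[
b_j^t=
\begin{cases}
\sigma_j^t-c_t & \text{if } j=\repr(t),\\
\sigma_j^t & \text{otherwise.}
\end{cases}
\]
For a set $S\subseteq C$, we compare its number of \emph{wins} with its \emph{quota},
\[
\rho_S(t)=\bigl|\{s\le t:\repr(s)\in S\}\bigr|
\qquad\text{and}\qquad
q_S(t)=\frac1n\sum_{s=1}^t\sum_{j\in S}\pi_j^s .
\]
For $S=\{j\}$ we write $\rho_j(t)$ and $q_j(t)$. Note that $\rho_C(t)=q_C(t)=t$.

\begin{example}\label{ex:seven}
Let three candidates receive $5$, $1$, and~$1$ votes in every round, and let ties go to candidate~$1$. Table~\ref{tab:seven} shows the first seven rounds. Helped by the low initial costs, candidate~$1$ wins all of them, although her quota is only $q_1(7)=5$.
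\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
time $t$ & $\sigma_1^t$ & $\sigma_2^t$ & $\sigma_3^t$ & $\repr(t)$ & $c_t$ & $\sum_j b_j^t$\\
\midrule
1 & \textbf{5} & 1 & 1 & 1 & 2 & 5\\
2 & \textbf{8} & 2 & 2 & 1 & 4 & 8\\
3 & \textbf{9} & 3 & 3 & 1 & 5 & 10\\
4 & \textbf{9} & 4 & 4 & 1 & 5 & 12\\
5 & \textbf{9} & 5 & 5 & 1 & 6 & 13\\
6 & \textbf{8} & 6 & 6 & 1 & 6 & 14\\
7 & \textbf{7} & \textbf{7} & \textbf{7} & 1 & 7 & 14\\
\bottomrule
\end{tabular}
\caption{Scores, costs, and unspent votes in Example~\ref{ex:seven}. Bold entries are maximal.}
\label{tab:seven}
\end{table}

\section{A Proportionality Guarantee for Frege's Method}\label{sec:original}

In Table~\ref{tab:seven}, the cost never exceeds $n=7$ and the number of unspent votes never exceeds $(m-1)n=14$. These two bounds hold in general. A set~$S$ of candidates has therefore spent all but at most $(m-1)n$ of its $n\,q_S(t)$ votes, at a price of at most~$n$ per win. Applying this to $S$ and to its complement gives the following theorem, which is proved in full in Appendix~\ref{app:original}.

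\newcommand{\thmmain}{Suppose that Frege's method is run with $m$ candidates and with $n$ voters in every round. Then, for all $S\subseteq C$ and $t\ge1$,
\[
|\rho_S(t)-q_S(t)|\le m-1 .
\]
Consequently, if the average vote count $\frac1t\sum_{s=1}^t\pi_j^s$ of a candidate~$j$ converges to~$\pi_j^*$, then
\[
\lim_{t\to\infty}\frac{\rho_j(t)}{t}=\frac{\pi_j^*}{n}.
\]
In particular, for a fixed electorate, $\rho_j(t)/t$ converges to $\pi_j/n$ for every $j\in C$.}

\begin{theorem}\label{thm:main}
\thmmain
\end{theorem}

The last two assertions contain Theorem~1 of \citet{hll}. The first holds from the first round on, needs no convergence assumption, and has an error term independent of~$n$. Example~\ref{ex:seven} attains the bound for $m=3$, and the same kind of electorate does so for every~$m$.

\newcommand{\propsharp}{Let $m\ge2$ and $C=\{1,\dots,m\}$, and let ties be broken in favour of candidate~$1$. Then there are a fixed electorate and a time~$t$ for which Frege's method yields $\rho_1(t)-q_1(t)=m-1$.}

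\begin{proposition}\label{prop:sharp}
\propsharp
\end{proposition}

The assumption on the number of voters cannot simply be dropped from Theorem~\ref{thm:main}. If the electorate doubles in every round, a candidate with a third of the votes may never win \citep[Example~3]{hll}.

\section{The Modified Frege Method}\label{sec:modified}

\citet{hll} also propose a variant in which votes are normalized and every win costs~$1$. Here the number $n_t\ge1$ of voters may vary. Let $p_j^t=\pi_j^t/n_t$ and $P_j(t)=\sum_{s=1}^t p_j^s$, and let $r_j(t)$ count the wins of~$j$ in the first $t$ rounds. In round~$t$, the \emph{modified Frege method} elects a candidate who maximizes $P_j(t)-r_j(t-1)$.

Now give every candidate an opening balance of $1-\frac1m$. This changes no winner, and it makes the average score equal to~$1$ in every round. The modified method is thus Frege's own rule, run with fractional votes on accounts that have been filled in advance. Theorems~2, 3, and~4 of \citet{hll} all follow from the fact that these balances stay between $0$ and~$m/2$.

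\newcommand{\thmmod}{For the modified Frege method, all $j\in C$, and all $t\ge1$,
\[
-1+\frac1m\;\le\;P_j(t)-r_j(t)\;\le\;\frac m2-1+\frac1m .
\]
Consequently:
\begin{itemize}
\item[(i)] if $P_j(t)/t$ converges, then $r_j(t)/t$ converges to the same limit;
\item[(ii)] $r_j(t)\le\lceil P_j(t)\rceil$;
\item[(iii)] $r_j(t)\ge\lfloor P_j(t)\rfloor$ for $m\in\{2,3\}$, and $r_j(t)\ge\lfloor P_j(t)\rfloor-\lceil\frac{m-3}{2}\rceil$ for $m\ge4$.
\end{itemize}}

\begin{theorem}\label{thm:mod}
\thmmod
\end{theorem}

These bounds are not new. \citet{coppersmith} prove the same lower bound and the optimal upper bound $\sum_{i=2}^m 1/i$, which is smaller than ours for $m\ge4$ \citep[see also][Theorem~3.1]{cjo}. Our proof condenses Lemmas~B.1 and~B.2 of \citet{hll} into one induction, and the comparison of a loser with the winner is their idea.

\section{Conclusions and Discussion}

For an electorate of constant size, the proportionality of Frege's method rests on three facts: balances are non-negative, their sum is bounded, and no win costs more than the number of voters. We close with two remarks on what the proof does not use.

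\subsection*{The choice of the winner}

The maximality of the winner's score serves only to ensure that the winner can pay. Theorem~\ref{thm:main} therefore remains true if each round is awarded to an arbitrary candidate~$j$ with $\sigma_j^t\ge c_t$. One could, for instance, choose among these candidates the one with the most votes in the current election.

\subsection*{Stabilization of the cost}

That the cost stabilizes can be read off afterwards. In round~$t$ the sum of the balances grows by the non-negative integer $n-c_t$, and this sum never exceeds $(m-1)n$. Hence $c_t=n$ in all but finitely many rounds. This also explains the constant in Theorem~\ref{thm:main}: the discounts granted to early winners add up to at most the full price of $m-1$ wins.

\begin{thebibliography}{8}

\bibitem[Adler et~al.(2003)]{adler}
M.~Adler, P.~Berenbrink, T.~Friedetzky, L.~A. Goldberg, P.~Goldberg, and M.~Paterson.
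A proportionate fair scheduling rule with good worst-case performance.
In \emph{Proceedings of the 15th ACM Symposium on Parallelism in Algorithms and Architectures}, 2003.

\bibitem[Conze et~al.(2026)]{cjo}
J.-P. Conze, S.~Janson, and A.~\"Oberg.
Frege's election method: discrepancy, invariant polygons and Farey geometry.
arXiv:2611.13996, 2026.

\bibitem[Coppersmith et~al.(2011)]{coppersmith}
D.~Coppersmith, T.~Nowicki, G.~Paleologo, C.~Tresser, and C.~W. Wu.
The optimality of the online greedy algorithm in carpool and chairman assignment problems.
\emph{ACM Transactions on Algorithms}, 7(3), 2011.

\bibitem[Frege(2000)]{frege}
G.~Frege.
Vorschl\"age f\"ur ein Wahlgesetz.
In G.~Gabriel and U.~Dathe, editors, \emph{Gottlob Frege: Werk und Wirkung}, pages 297--313. Mentis, 2000.

\bibitem[Harrenstein et~al.(2022)]{hll}
P.~Harrenstein, M.-L. Lackner, and M.~Lackner.
A mathematical analysis of an election system proposed by Gottlob Frege.
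\emph{Erkenntnis}, 87, 2022. arXiv:1907.03643.

\bibitem[Peters and Skowron(2020)]{ps}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of the 21st ACM Conference on Economics and Computation}, 2020. arXiv:1911.11747.

\bibitem[Shreedhar and Varghese(1995)]{drr}
M.~Shreedhar and G.~Varghese.
Efficient fair queuing using deficit round robin.
In \emph{Proceedings of ACM SIGCOMM}, 1995.

\bibitem[Tijdeman(1980)]{tijdeman}
R.~Tijdeman.
The chairman assignment problem.
\emph{Discrete Mathematics}, 32:323--330, 1980.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of Section~\ref{sec:original}}\label{app:original}

\noindent\textbf{Theorem~\ref{thm:main}.}\ \ \thmmain

\begin{proof}
Balances are never negative, since only the winner pays and a maximal score is at least the average score.

Let $B_t=\sum_{j\in C}b_j^t$. The scores in round~$t$ sum to the integer $x=B_{t-1}+n$. If $B_{t-1}\le(m-1)n$, then $x\le mn$, and so
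\[
c_t=\Bigl\lfloor\frac xm\Bigr\rfloor\le n
\qquad\text{and}\qquad
B_t=x-\Bigl\lfloor\frac xm\Bigr\rfloor=\Bigl\lceil\frac{m-1}{m}\,x\Bigr\rceil\le(m-1)n .
\]
As $B_0=0$, both bounds hold for all $t\ge1$ by induction.

Every vote for a member of~$S$ is either still in a balance or has been spent on a win. Hence
\[
n\,q_S(t)\;=\;\sum_{j\in S}b_j^t\;+\sum_{\substack{s\le t\\ \repr(s)\in S}}c_s\;\le\;(m-1)n+n\,\rho_S(t),
\]
that is, $q_S(t)-\rho_S(t)\le m-1$. Replacing $S$ by $C\setminus S$ changes the sign of this difference, because $q_C(t)=\rho_C(t)$. Thus $|\rho_S(t)-q_S(t)|\le m-1$. The limits follow by taking $S=\{j\}$ and dividing by~$t$.
\end{proof}

\medskip
\noindent\textbf{Proposition~\ref{prop:sharp}.}\ \ \propsharp

\begin{proof}
Put $\lambda=1-\frac1m$ and choose an integer $n\ge m$ with $mn\lambda^n<1$. In every round, let candidate~$1$ receive $n-m+1$ votes and every other candidate one vote. Then $q_1(n)=n-m+1$, so it suffices to show that candidate~$1$ wins the first $n$ rounds.

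The total score $x_t$ in round~$t$ satisfies $x_1=n$ and $x_{t+1}=x_t-c_t+n\ge\lambda x_t+n$. Hence $x_t\ge mn(1-\lambda^t)$. The function $f(t)=mn(1-\lambda^t)-mt$ is concave, with $f(0)=0$ and $f(n)=-mn\lambda^n>-1$. It therefore exceeds $-1$ on all of $[0,n]$. Since $x_t-mt$ is an integer and at least $f(t)$, we obtain $x_t\ge mt$ for $1\le t\le n$.

Now let $t\le n$ and suppose that candidate~$1$ has won all earlier rounds. Every other candidate then has score~$t$, while her score is $x_t-(m-1)t\ge t$. So she wins round~$t$ as well.
\end{proof}

\section{Proofs of Section~\ref{sec:modified}}\label{app:modified}

\noindent\textbf{Theorem~\ref{thm:mod}.}\ \ \thmmod

\begin{proof}
Let $\beta_j^t=P_j(t)-r_j(t)+1-\frac1m$. The displayed bounds say that $0\le\beta_j^t\le m/2$, which is true for $t=0$. Assume it for $t-1$ and all~$j$. The numbers $y_j=\beta_j^{t-1}+p_j^t$ are non-negative and sum to~$m$, and the winner~$w$ of round~$t$ has the largest of them. Thus $y_w\ge1$, and
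\[
0\le\beta_w^t=y_w-1\le\beta_w^{t-1}\le\frac m2,
\qquad
0\le\beta_j^t=y_j\le\frac{y_j+y_w}{2}\le\frac m2\quad\text{for } j\ne w .
\]
This completes the induction.

Dividing the bounds by~$t$ gives~(i), and $r_j(t)<P_j(t)+1$ gives~(ii). For~(iii), consider the integer $\lfloor P_j(t)\rfloor-r_j(t)$. If $m=2$, it is at most $\frac12$ and hence at most~$0$. If $m\ge3$, it is less than $\frac{m-1}{2}$ and hence at most $\lceil\frac{m-3}{2}\rceil$, which is~$0$ for $m=3$.
\end{proof}

\end{document}
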